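# A Short Proof that Learning OOMs with a Bounded Condition Indicator is Asymptotically Correct

Claude

*Autonomous unpublished manuscript*

## Summary

The error controlling (EC) algorithm of Zhao and Jaeger estimates an observable operator model (OOM) with the help of two adjustable matrices $P$ and $Q$. Its main theoretical result has two halves. First, the error of the estimated operators is bounded in terms of a *condition indicator* $\kappa_1(P,Q)$. Second, online learning is asymptotically correct if the data come from a stationary ergodic OOM of the chosen dimension and $\kappa_1$ stays bounded.

We obtain both halves from a single substitution, which produces two linear equations. Eliminating their common unknown gives the error bound. The first equation alone shows that $\kappa_1$ also controls the change of basis between the true and the estimated model, and this gives convergence however $P$ and $Q$ vary with the data. The proof needs no equivalence theorem and no perturbation formula for inverses or singular subspaces.

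## 1 Introduction

Observable operator models [4] generalize hidden Markov models by allowing matrices with negative entries. Their main attraction is that they can be learnt by linear algebra. One counts short strings in the data, compresses the counts with two matrices $P$ and $Q$, and solves a linear equation.

The EC algorithm [9] chooses $P$ and $Q$ so as to keep a quantity $\kappa_1$ small, and its online version may revise this choice indefinitely. The two numbered propositions of [9] are quoted from earlier work. Its own main result, which we call the *error controlling theorem*, consists of the following assertions.

- The estimation error is at most $\kappa_1$ times a weighted sum of the errors in the string frequencies (eqn (2.10) of [9]).
- For a stationary ergodic source with an OOM of the chosen dimension, the estimation error tends to zero if $\kappa_1$ is kept below a threshold (Subsection 3.1 of [9]).

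In [9] the first assertion is derived to first order, by expanding two matrix inverses and discarding the higher terms. The second is then read off from the first. This leaves a gap, since the operator being approximated depends on $P$ and its norm occurs in the bound. One must show that this operator exists and remains bounded while $P$ moves.

Zhao, Jaeger and Thon [10] later published a bound on the relative error, and they made the choice of $P,Q$ constructive in [11]. The simplest proof of the bound known to us is that of Thon and Jaeger [6].¹ It starts from the learning equation for the exact probabilities, factors the perturbed inverse, and clears it to reach an exact identity. Convergence has been studied in detail when $P,Q$ come from a singular value decomposition (SVD). Hsu, Kakade and Zhang [3] obtain finite-sample bounds by perturbing singular subspaces and pseudo-inverses. Wu and Noé [8] prove convergence in probability for OOMs, including the stationary state. For a related subspace method, Andersson and Rydén [1] prove consistency up to a change of basis that is bounded and has bounded inverse.

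The proof given here starts from the estimator and substitutes the true model into it. Its main observation is that $\kappa_1$, which was introduced to measure the amplification of noise, also bounds the condition number of the change of basis. The error bound and the uniformity needed for online learning thus come from the same two equations. The error identity that we reach is the known one, and for the first assertion alone the saving over [6] is modest. The main saving is in the proof of the theorem as a whole.

Section 2 fixes the notation, and Section 3 states and proves the theorem. Section 4 adds the convergence of the initial state and examples in which $\kappa_1$ is bounded. Section 5 concludes.

¹ The arguments of [6] and [10] are described from memory. No proof below depends on them.

## 2 OOMs and Their Estimation

### 2.1 The Model and Its Probability Matrices

Let $O=\{1,\dots,\ell\}$ be the alphabet, and let $\mathbf 1_m$ be the column vector of $m$ ones. For a process with values in $O$ and a string $\bar a=a_1\cdots a_n$, we write $\Pr(\bar a)$ for the probability that the process begins with $\bar a$. An *$m$-dimensional OOM* of the process is a triple $\mathfrak A=(\mathbb R^m,\{\tau_a\}_{a\in O},\boldsymbol w_0)$, with $\tau_a\in\mathbb R^{m\times m}$ and $\boldsymbol w_0\in\mathbb R^m$, such that

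$$\Pr(\bar a)=\mathbf 1_m^{\mathsf T}\tau_{\bar a}\boldsymbol w_0,\qquad \mathbf 1_m^{\mathsf T}\boldsymbol w_0=1,\qquad \mathbf 1_m^{\mathsf T}\tau=\mathbf 1_m^{\mathsf T}. \tag{2.1}$$

Here $\tau_{\bar a}:=\tau_{a_n}\cdots\tau_{a_1}$ and $\tau:=\sum_{a\in O}\tau_a$.

Fix a length $d$, put $N=\ell^d$, and let $\{\bar a_j\}$ and $\{\bar b_i\}$ be two lists of all $N$ strings of length $d$. The *probability matrices*, which are underlined in [9], are

$$V=[\Pr(\bar a_j\bar b_i)]_{i,j},\qquad W_a=[\Pr(\bar a_ja\bar b_i)]_{i,j}.$$

Let $U\in\mathbb R^{N\times m}$ have the rows $\mathbf 1_m^{\mathsf T}\tau_{\bar b_i}$, and let $S\in\mathbb R^{m\times N}$ have the columns $\tau_{\bar a_j}\boldsymbol w_0$. Applying eqn (2.1) to each entry gives the classical factorization (cf. [2, 9])

$$V=US,\qquad W_a=U\tau_aS. \tag{2.2}$$

### 2.2 The Estimator and the Condition Indicator

**Estimating the operators from data**

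At time $t$ the learner has seen $s_1\cdots s_{t+2d}$. The *frequency* of a string of length at most $2d+1$ is the fraction of the positions $1,\dots,t$ at which it starts. Replacing probabilities by frequencies turns $V$ and $W_a$ into

$$\hat V=V+E,\qquad \hat W_a=W_a+E_a,$$

which defines the error matrices $E$ and $E_a$.

We call a pair $P,Q\in\mathbb R^{m\times N}$ *admissible* if $P\hat VQ^{\mathsf T}$ is invertible. For such a pair put $B=Q^{\mathsf T}(P\hat VQ^{\mathsf T})^{-1}$. Then

$$I_m=P\hat VB,\qquad \hat\tau_a:=P\hat W_aB,\qquad \kappa_1:=\|P\|\,\|B\|. \tag{2.3}$$

The last two formulas define the estimator and the condition indicator, and they agree with eqns (2.7) and (2.11) of [9]. Throughout, $\|\cdot\|$ is any matrix norm with $\|XY\|\le\|X\|\,\|Y\|$, such as the Frobenius or the spectral norm.

The recursive formulas of the online EC algorithm (without a forgetting factor) serve to evaluate this $\hat\tau_a$ cheaply, and its search routine serves to choose $P$ and $Q$. We allow an arbitrary admissible pair at each time, so neither device needs to be described.

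**The operators being approximated**

Put $\varrho=PU$ and, when $\varrho$ is invertible,

$$\tilde\tau_a=\varrho\,\tau_a\varrho^{-1}.$$

The true operator of [9] is $(PW_aQ^{\mathsf T})(PVQ^{\mathsf T})^{-1}$. Whenever this is defined, both square factors of $PVQ^{\mathsf T}=\varrho\,(SQ^{\mathsf T})$ are invertible, and by eqn (2.2) it equals $\tilde\tau_a$.

The EC algorithm keeps $P$ *normalized*, meaning that $\mathbf 1_m^{\mathsf T}P=\mathbf 1_N^{\mathsf T}$. In that case

$$\mathbf 1_m^{\mathsf T}\varrho=\mathbf 1_N^{\mathsf T}U=\mathbf 1_m^{\mathsf T}\tau^d=\mathbf 1_m^{\mathsf T}. \tag{2.4}$$

Hence $\mathbf 1_m^{\mathsf T}\tilde\tau_{\bar a}\varrho\boldsymbol w_0=\Pr(\bar a)$, and $(\mathbb R^m,\{\tilde\tau_a\},\varrho\boldsymbol w_0)$ is an OOM of the same process.

**The probabilistic input**

The only result that we quote is Birkhoff's ergodic theorem [7], in the following form. *For a stationary ergodic process, almost surely, the fraction of the positions $1,\dots,t$ at which a given string $\bar a$ starts tends to $\Pr(\bar a)$ as $t\to\infty$.* In particular, $E\to0$ and $E_a\to0$ almost surely.

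## 3 The Error Controlling Theorem

### 3.1 The Statement and Its Proof

Parts (1) and (3) below contain the two assertions of [9]. Part (2) links them.

**Proposition 1 (the error controlling theorem)** *Let $\mathfrak A$ be an $m$-dimensional OOM of the process that generates the data.*

(1) *For every admissible pair with $\varrho$ invertible, and every $a\in O$,*

$$\|\hat\tau_a-\tilde\tau_a\|\le\kappa_1\big(\|\tilde\tau_a\|\,\|E\|+\|E_a\|\big). \tag{3.1}$$

(2) *For every admissible pair with $\kappa_1\|E\|\le\frac12$, the matrix $\varrho$ is invertible and*

$$\|\varrho\|\,\|\varrho^{-1}\|\le 2\,\|U\|\,\|S\|\,\kappa_1. \tag{3.2}$$

(3) *Let the process be stationary and ergodic. Then almost every sample path has the following property. If admissible pairs are chosen in any way such that $\kappa_1\le\kappa$ for some finite $\kappa$ and all large $t$, then $\varrho$ is invertible for all large $t$, and for every $a\in O$,*

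$$\hat\tau_a-\tilde\tau_a\to0,\qquad \varrho^{-1}\hat\tau_a\varrho\to\tau_a\qquad(t\to\infty).$$

*Proof.* Substitute $\hat V=US+E$ and $\hat W_a=U\tau_aS+E_a$ into eqn (2.3):

$$I_m=\varrho\,SB+PEB, \tag{3.3}$$

$$\hat\tau_a=\varrho\,\tau_a\,SB+PE_aB. \tag{3.4}$$

(1) Multiply eqn (3.3) on the left by $\tilde\tau_a$ and subtract it from eqn (3.4). Since $\tilde\tau_a\varrho=\varrho\tau_a$, the terms containing $SB$ cancel, leaving

$$\hat\tau_a-\tilde\tau_a=PE_aB-\tilde\tau_aPEB. \tag{3.5}$$

Taking norms gives (3.1).

(2) We have $\|PEB\|\le\kappa_1\|E\|\le\frac12$. Multiplying eqn (3.3) on the left by any $X\in\mathbb R^{m\times m}$ therefore gives $\|X\|\le\|X\varrho SB\|+\frac12\|X\|$, that is,

$$\|X\|\le2\,\|X\varrho SB\|. \tag{3.6}$$

Thus $X\varrho=0$ forces $X=0$, so $\varrho$ is invertible. Taking $X=\varrho^{-1}$ gives $\|\varrho^{-1}\|\le2\|S\|\,\|B\|$. Multiplying by $\|\varrho\|\le\|P\|\,\|U\|$ gives (3.2).

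(3) Take any path on which $E$ and all $E_a$ tend to zero. For large $t$ we have $\kappa_1\|E\|\le\frac12$. By (2), $\varrho$ is then invertible, and conjugation by $\varrho$ or $\varrho^{-1}$ multiplies norms by at most $K:=2\|U\|\,\|S\|\,\kappa$. So (1) gives

$$\|\hat\tau_a-\tilde\tau_a\|\le\kappa\big(K\|\tau_a\|\,\|E\|+\|E_a\|\big)\to0,$$

and $\|\varrho^{-1}\hat\tau_a\varrho-\tau_a\|\le K\|\hat\tau_a-\tilde\tau_a\|\to0$. ∎

### 3.2 Comparison with the Earlier Arguments

The proof dispenses with three steps of the arguments described in Section 1.

- *Deriving the exact learning equation.* The arguments of [6, 9, 10] first express the true operators through $(PVQ^{\mathsf T})^{-1}$, and so need this unknown matrix to exist. Here it does not occur in the proof, and the invertibility that is needed is a conclusion of part (2).
- *Perturbing an inverse.* Those arguments then relate $(PVQ^{\mathsf T})^{-1}$ to $(P\hat VQ^{\mathsf T})^{-1}$, by expansion or by factorization. Here the only property of $B$ that is used is $P\hat VB=I_m$.
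- *Locating the chosen subspace.* In [3] the change of basis is controlled by showing that the empirical singular subspace is close to the true one. This route is unavailable for the online EC algorithm, whose subspaces need not converge. Inequality (3.6) replaces it for every choice of $P$ and $Q$.

No strength is lost. Inequality (3.1) is eqn (2.10) of [9] with the same constant and the same class of norms, and it holds with no neglected terms and no smallness assumption. In part (3) a single null set serves all rules for choosing $P$ and $Q$.

*A remark on the relative error.* — The relative form of the bound, used in [6, 10], also follows. Take the Frobenius norm, and let a subscript $*$ denote the matrix obtained by stacking over $a\in O$. The sum $\sum_a\tilde\tau_a$ is similar to $\tau$ and so has the eigenvalue $1$. Hence $1\le\|\sum_a\tilde\tau_a\|\le\sqrt\ell\,\|\tilde\tau_*\|$. Together with (3.1) and the triangle inequality in $\mathbb R^\ell$, this gives

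$$\frac{\|\hat\tau_*-\tilde\tau_*\|}{\|\tilde\tau_*\|}\le\kappa_1\big(\|E\|+\sqrt\ell\,\|E_*\|\big).$$

*A remark on the error in a fixed basis.* — Suppose that $\kappa_1\|E\|\le\frac12$. Conjugating eqn (3.5) before taking norms, and then using (3.2), gives

$$\|\varrho^{-1}\hat\tau_a\varrho-\tau_a\|\le2\,\|U\|\,\|S\|\,\kappa_1^2\big(\|\tau_a\|\,\|E\|+\|E_a\|\big).$$

Unlike that of (3.1), the right side here depends on $P$ and $Q$ only through $\kappa_1$.

## 4 The Initial State and the Choice of $P$ and $Q$

The theorem of [9] is now proved. This section adds two complements.

### 4.1 Recovering the Whole Model

A footnote of [9] suggests computing the initial state from

$$\hat\tau\hat{\boldsymbol w}_0=\hat{\boldsymbol w}_0,\qquad \mathbf 1_m^{\mathsf T}\hat{\boldsymbol w}_0=1,\qquad\text{where }\hat\tau:=\textstyle\sum_{a\in O}\hat\tau_a. \tag{4.1}$$

We check that this recovers the process. An analogous result for the spectral algorithm is Theorem 2 of [8]. The matrix in eqn (4.2) below is borrowed from the fundamental matrix of a Markov chain [5].

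**Proposition 2** *In the situation of Proposition 1(3), let $P$ be normalized at all times. Then eqn (4.1) has exactly one solution for all large $t$. It satisfies $\varrho^{-1}\hat{\boldsymbol w}_0\to\boldsymbol w_0$, and $\mathbf 1_m^{\mathsf T}\hat\tau_{\bar a}\hat{\boldsymbol w}_0\to\Pr(\bar a)$ for every string $\bar a$.*

*Proof.* By (3.6), the matrix $\varrho SB=PUSB$ is invertible for large $t$, so $U$ and $S$ have rank $m$. The $(i,j)$ entry of $U\tau^kS$ is the probability of seeing $\bar a_j$, then $k$ arbitrary symbols, then $\bar b_i$. By the ergodic theorem and bounded convergence, its average over $0\le k<n$ tends to $\Pr(\bar a_j)\Pr(\bar b_i)$. This is the $(i,j)$ entry of $U\boldsymbol w_0\mathbf 1_m^{\mathsf T}S$. Cancelling $U$ and $S$, we get

$$\frac1n\sum_{k=0}^{n-1}\tau^k\to\boldsymbol w_0\mathbf 1_m^{\mathsf T}.$$

Every fixed vector of $\tau$ is therefore a multiple of $\boldsymbol w_0$. A nonzero fixed vector exists because $\mathbf 1_m^{\mathsf T}\tau=\mathbf 1_m^{\mathsf T}$. So $\boldsymbol w_0$ is the unique fixed vector of $\tau$ whose entries sum to $1$.

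For any matrix $T$ with $\mathbf 1_m^{\mathsf T}T=\mathbf 1_m^{\mathsf T}$, the two conditions $T\boldsymbol w=\boldsymbol w$ and $\mathbf 1_m^{\mathsf T}\boldsymbol w=1$ are equivalent to the square system

$$(I_m-T+\boldsymbol w_0\mathbf 1_m^{\mathsf T})\,\boldsymbol w=\boldsymbol w_0, \tag{4.2}$$

as one sees by multiplying the system by $\mathbf 1_m^{\mathsf T}$. For $T=\tau$ the solution is unique, so the matrix of the system is invertible. Consequently the system has a unique solution for $T$ near $\tau$, and this solution tends to $\boldsymbol w_0$ as $T\to\tau$.

We apply this to $T=\varrho^{-1}\hat\tau\varrho$, which tends to $\tau$ by Proposition 1. The $j$-th column sums of $\sum_a\hat W_a$ and of $\hat V$ both equal the frequency of $\bar a_j$. Since $P$ is normalized,

$$\mathbf 1_m^{\mathsf T}\hat\tau=\mathbf 1_N^{\mathsf T}\textstyle\sum_a\hat W_aB=\mathbf 1_N^{\mathsf T}\hat VB=\mathbf 1_m^{\mathsf T}P\hat VB=\mathbf 1_m^{\mathsf T}.$$

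By eqn (2.4), it follows that $\mathbf 1_m^{\mathsf T}T=\mathbf 1_m^{\mathsf T}$, and that $\hat{\boldsymbol w}_0$ solves (4.1) exactly when $\varrho^{-1}\hat{\boldsymbol w}_0$ solves (4.2). This proves the first two claims. Finally,

$$\mathbf 1_m^{\mathsf T}\hat\tau_{\bar a}\hat{\boldsymbol w}_0=\mathbf 1_m^{\mathsf T}(\varrho^{-1}\hat\tau_{\bar a}\varrho)(\varrho^{-1}\hat{\boldsymbol w}_0)\to\mathbf 1_m^{\mathsf T}\tau_{\bar a}\boldsymbol w_0=\Pr(\bar a).\qquad∎$$

*A remark on initialization.* — The online algorithm of [9] starts its counts from the probability matrices of a random OOM. This changes $\hat V$ and $\hat W_a$ by $O(1/t)$ and preserves the equality of column sums used above. Both propositions therefore apply unchanged.

### 4.2 Choices That Keep $\kappa_1$ Bounded

Let the process be stationary and ergodic, and assume, as [9] does, that $U$ and $S$ have rank $m$. The hypothesis of Proposition 1(3) then holds almost surely in each of the following cases.

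- *A fixed pair with $PVQ^{\mathsf T}$ invertible.* Such a pair is admissible for large $t$, and $\kappa_1$ converges to a finite limit. To see that one exists with $P$ normalized, let $L$ be a left inverse of $U$, let $Q^{\mathsf T}$ be a right inverse of $S$, and put
  $$P=L+\tfrac1m\mathbf 1_m(\mathbf 1_N^{\mathsf T}-\mathbf 1_m^{\mathsf T}L).$$
  Then $\mathbf 1_m^{\mathsf T}P=\mathbf 1_N^{\mathsf T}$. Since $\mathbf 1_N^{\mathsf T}U=\mathbf 1_m^{\mathsf T}$, we also have $PU=I_m$, and so $PVQ^{\mathsf T}=I_m$.
- *Offline minimization.* Suppose that $\kappa_1$ is minimized, exactly or within a constant factor, over the admissible pairs with $P$ normalized. Then it is bounded by comparison with the fixed pair just constructed.
- *The SVD choice.* Let the rows of $P$ and $Q$ be the first $m$ left and right singular vectors of $\hat V$, and write $\sigma_m$ for the $m$-th largest singular value. In the spectral norm, $\kappa_1=1/\sigma_m(\hat V)\to1/\sigma_m(V)<\infty$. Proposition 1 does not require $P$ to be normalized, so it also gives the convergence of the spectral operator estimates up to a change of basis. Only the continuity of $\sigma_m$ is needed for this.

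## 5 Conclusion

The error controlling theorem follows from eqns (3.3) and (3.4), which are the definition of the estimator with the true model substituted into it. Subtracting a multiple of one from the other bounds the error. The first alone bounds the change of basis once $\kappa_1\|E\|\le\frac12$. For a stationary ergodic OOM of the chosen dimension, this is why a bound on the single number $\kappa_1$ makes online learning asymptotically correct.

As in [9], the boundedness of $\kappa_1$ is a hypothesis of the online result. We have not proved that the column-by-column search of [9] always meets its threshold, for which the evidence given there is numerical. By Proposition 1, it would be enough to show that this search keeps $\kappa_1$ below some finite level, which may depend on the sample path.
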